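\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{The Trade-off between Additions and Exact Divisions\\
in the Solution of Linear Systems through Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With classical matrix multiplication, Malaschonok's recursive method solves $n$ linear equations over an integral domain in $(2n^3+3n^2-5n)/6$ additions and about $\frac12n^2\log_2n$ exact divisions. We consider all algorithms that store only minors and obtain each new minor by dividing a sum of products of two known minors by a corner minor. In this class that number of additions is the least possible. If $n^{3-\eta}$ further additions are allowed, for a fixed $0<\eta\le2$, then the least number of divisions is $(\eta/4+o(1))n^2\log_2n$. In particular, the leading term of the divisions in the recursive method cannot be lowered without further additions. An example outside the class has the same additions and only $O(n^2\sqrt{\log n})$ divisions.
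\end{abstract}

\section{Introduction}

Elimination over an integral domain keeps its intermediate results small by exact division. The one-step method of Bareiss \cite{bar} makes about $n^3/3$ divisions, and the one-pass method \cite{mal91} about $n^3/6$. The recursive method of Malaschonok \cite{mal97} has the complexity of matrix multiplication, and it gains even when matrices are multiplied classically: it makes the same additions as the one-pass method, but only $(\frac12+o(1))n^2\log n$ divisions. (Logarithms are to base 2.)

Fewer divisions are known to be possible at a price. The recursion for the adjoint matrix in \cite{mal00} divides only $O(n^2)$ entries, but has a larger leading constant. Villard \cite{vil} has recently removed all divisions, within a constant factor of the cost of matrix multiplication. These results do not say how many divisions are needed if the leading term $n^3/3$ is to be kept.

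Cubic lower bounds are known for row and column operations \cite{kks} and for some more general models of matrix factorization \cite{dem}. We know of no earlier bound that explains the term $n^2\log n$. Here we determine this term, with its constant, for algorithms that work with minors.

Let $A=(a_{ij})$ be an $n\times m$ matrix, $m\ge n$, and let $[s]=\{1,\dots,s\}$. We use the notation of \cite{mal97}. The corner minor of order $s$ is $\delta^s$, and $\delta^0=1$. Bordering $\delta^{s}$ by row $i$ and column $j$ gives $a^{s+1}_{ij}$. Replacing column $i$ of $\delta^s$ by column $j$ gives $\delta^s_{ij}$, and the same replacement of rows gives $\sigma^s_{ij}$. To solve the system with extended matrix $A$ is to compute $\delta^n$ and all $\delta^n_{ij}$, $i\le n<j$. For $m=n$ this is the computation of the determinant.

A {\it minor algorithm} starts from $1$ and the entries of $A$. Each step computes a minor $\Delta$ from an identity
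\begin{equation}\label{step}
\delta^s\Delta=\alpha_1\Delta'_1\Delta''_1+\dots+\alpha_\lambda\Delta'_\lambda\Delta''_\lambda ,
\end{equation}
in which $\delta^s$ and the minors on the right are already known. The identity is arbitrary. It must hold for indeterminate entries, with constants $\alpha_\nu$ from some field. The step costs $\lambda$ multiplications, $\lambda-1$ additions and, if $s>0$, one division. Multiplications by constants are free.

Thus the stored values are minors of any shape, and the divisors are the ones permitted in \cite{mal97}. The class contains the one-step and one-pass methods, and the recursive method with any choice of partitions and classical multiplication. Put
$$
A_{nm}=\frac{6n^2m-4n^3-6nm+3n^2+n}{6}=\binom n2+2\binom n3+n(n-1)(m-n).
$$
This is the number of additions found in \cite{mal97}.

\begin{theorem}
Every minor algorithm that solves the system makes at least $A_{nm}$ additions.
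\end{theorem}

Our main result is the following.

\begin{theorem}
Fix $0<\eta\le2$, and let $m=n$ or $m=n+1$. Among the minor algorithms that solve the system with at most $A_{nm}+n^{3-\eta}$ additions, the least number of divisions is
$$
\Bigl(\frac\eta4+o(1)\Bigr)n^2\log n .
$$
\end{theorem}

The case $\eta=2$ shows that a minor algorithm with $A_{n,n+1}$ additions needs $(\frac12-o(1))n^2\log n$ divisions. The recursive method attains this bound. It is not optimal, however, when the operations are counted together.

\begin{corollary}
Let $m=n+1$. For minor algorithms the least number of multiplications is $A_{nm}+(\frac14+o(1))n^2\log n$, and the least number of all operations is $2A_{nm}+(\frac12+o(1))n^2\log n$.
\end{corollary}

In both counts the term $n^2\log n$ of \cite{mal97} can therefore be halved, and no more. The restriction to minors matters even for methods of the same kind, as the next statement shows.

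\begin{theorem}
Let $m=n+1$. There is an algorithm, storing some values that are not minors, which solves the system with $A_{nm}$ additions, $A_{nm}+O(n^2\sqrt{\log n})$ multiplications and $O(n^2\sqrt{\log n})$ exact divisions by corner minors. All its intermediate values are polynomials of degree at most $3n$ in the entries.
\end{theorem}

The proof of Theorem 1 counts monomials, in the manner of lower bounds for monotone computations \cite{js}. For Theorem 2 we show that an algorithm with few extra additions covers most pairs of indices by complete bipartite graphs, whose vertices are its minors. We then apply Hansel's argument \cite{han}, in a form for incomplete graphs that goes back to Fredman and Koml\'os \cite{fk}. The logarithm is analogous to the one in the partial sums problem \cite{fre}.

\section{Block Algorithm}

We use the two identities proved in \cite[Section 3]{mal97}, and their transposes:
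\begin{align}
\delta^k a^{s+1}_{ij}&=\delta^s a^{k+1}_{ij}-\sum_{p=k+1}^s a^{k+1}_{ip}\delta^s_{pj}
&&(k<s<i,j),\label{I}\\
\delta^s\delta^l_{ij}&=\delta^l\delta^s_{ij}-\sum_{p=s+1}^l\delta^s_{ip}\delta^l_{pj}
&&(i\le s<l<j).\label{II}
\end{align}
The corner minors are assumed not to be zero divisors.

\subsection{The recursive step}

To {\it reduce} an interval of rows $(k,l]$ is to pass from $\delta^k$ and the minors $a^{k+1}_{ij}$, $k<i\le l$, $k<j\le m$, to $\delta^l$ and the minors $\delta^l_{ij}$, $k<i\le l<j\le m$. A single row needs no work. Otherwise the method of \cite{mal97} chooses $s$ with $k<s<l$. It reduces $(k,s]$, applies (\ref{I}) for $s<i\le l$, $j>s$, reduces $(s,l]$, and applies (\ref{II}) for $k<i\le s$, $j>l$.

Apart from the two recursive calls, such a split takes at most $(l-k)(m-k)$ steps. With $u=s-k$, $v=l-s$ and $\mu=m-k$, it takes $uv(2\mu-2u-v)$ additions. Direct substitution gives
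\begin{equation}\label{rec}
A_{u+v,\mu}=A_{u,\mu}+A_{v,\mu-u}+uv(2\mu-2u-v).
\end{equation}
So every choice of splits leads to $A_{nm}$ additions.

\subsection{Direct reduction of a block}

We shall stop the recursion at blocks $(k,l]$ and reduce these in another way. For $k<t\le l$ and $j>t$, the procedure $C(j,t)$ has two passes:
\begin{align}
\delta^k a^i_{ij}&=\delta^{i-1}a^{k+1}_{ij}-\sum_{p=k+1}^{i-1}\sigma^{i-1}_{pi}a^{k+1}_{pj},
&& i=k+2,\dots,t,\label{F}\\
\delta^i\delta^t_{ij}&=\delta^t a^i_{ij}-\sum_{p=i+1}^t a^i_{ip}\delta^t_{pj},
&& i=t-1,\dots,k+1.\label{B}
\end{align}
The first is the transpose of (\ref{I}). The second is (\ref{II}), because $\delta^i_{ij}=a^i_{ij}$. The transposed procedure $R(j,t)$ computes $a^i_{ji}$ and $\sigma^t_{ij}$.

For $j=k+2,\dots,l$ we run $C(j,j-1)$ and $R(j,j-1)$, and then obtain $\delta^j$ from (\ref{F}) with $i=j$. Each call uses only the input of the block, its own results and the results for smaller $j$. Finally we run $C(j,l)$ for all $j>l$.

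A call with $u=t-k$ takes $2(u-1)$ steps and $u(u-1)$ additions. Hence a block of $r=l-k$ rows takes at most $2r(m-k)$ steps, and its additions number
\begin{equation}\label{leaf}
\sum_{u=1}^{r-1}\bigl(2u(u-1)+u\bigr)+r(r-1)(m-l)=A_{r,m-k}+2\binom r3 .
\end{equation}

\section{The Proof of the Main Lemmas}

Fix a minor algorithm that solves the system. From now on a {\it minor} is one of its inputs or results, taken up to sign. Without increasing any cost we may assume three things: no known minor is computed again; no two terms of a step are proportional; and every term has the same degree as the left side in each row and each column.

\subsection{The terms of a step}

Let $Z(\Delta)$ be the set of rows and columns of $\Delta$, and let $\oplus$ denote symmetric difference. We write $\Delta\oplus K$ for the determinant on the rows and columns $Z(\Delta)\oplus K$. For a step (\ref{step}) put
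\begin{align*}
X&=\{\hbox{rows in $\Delta$ but not in $\delta^s$}\}\cup\{\hbox{columns in $\delta^s$ but not in $\Delta$}\},\\
Y&=\{\hbox{columns in $\Delta$ but not in $\delta^s$}\}\cup\{\hbox{rows in $\delta^s$ but not in $\Delta$}\}.
\end{align*}
These sets have the same cardinality $h$, the {\it span} of the step. By homogeneity each term is a multiple of $(\Delta\oplus K)(\delta^s\oplus K)$, where $K\subset X\cup Y$ and $|K\cap X|=|K\cap Y|=r$. Taking the complement of $K$ interchanges the factors, and $\Delta$ is not yet known. So we can choose $1\le r\le h/2$. We identify the term with $K$, call $r$ its {\it size}, and call $\Delta\oplus K$ its {\it near factor}.

A bijection $\pi:X\to Y$ {\it fits} $K$ if $\pi(K\cap X)=K\cap Y$. A random bijection does so with probability $\binom hr^{-1}$.

\begin{lemma}\label{cover}
Every bijection $\pi:X\to Y$ fits some term. In particular, $\lambda\ge h\ge2$.
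\end{lemma}

\begin{proof}
Label the columns of $(A\;I_n)$ by the columns and rows of $A$. Up to sign, $\Delta$ is the maximal minor on the set $B(\Delta)$ that consists of the columns in $\Delta$ and the rows not in $\Delta$. Identity (\ref{step}) is homogeneous in these maximal minors. It therefore holds for all $n\times(m+n)$ matrices with invertible last block, and hence for all $n\times(m+n)$ matrices.

We have $B(\Delta)\setminus B(\delta^s)=Y$ and $B(\delta^s)\setminus B(\Delta)=X$. Let the columns $B(\Delta)$ be the unit vectors, and let each column $x\in X$ equal column $\pi(x)$. The left side of (\ref{step}) is then nonzero, so some near factor is nonzero. This happens exactly when $\pi$ fits its term.
\end{proof}

\subsection{Paths and cycles}

Let a minor have row indices $R$ and column indices $C$. The elements of $R\cap C$ are its {\it inner} indices. The minor is {\it principal} if $R=C$. It is an {\it $(i,j)$-minor} if $R\setminus C=\{i\}$ and $C\setminus R=\{j\}$. For distinct $i,k,j$, the path $i\to k\to j$ is {\it covered} if $k$ is inner in some $(i,j)$-minor. A {\it cycle} will mean a directed cycle on three indices from $[n]$. It contains three such paths.

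Put $a_{ii}=1$ for the moment, and regard $a_{ij}$ as an arc from $i$ to $j$. Every monomial of a minor determines $R\setminus C$ and $C\setminus R$. The monomials of a principal minor are the unions of disjoint closed paths on its inner indices. Those of an $(i,j)$-minor have in addition a path from $i$ to $j$ through inner indices. Comparing coefficients in (\ref{step}) gives four facts.

\begin{enumerate}
\item[(a)] A step that computes a principal minor or an $(i,j)$-minor has a term with a principal factor. For this, compare the coefficients of $1$ or of $a_{ij}$. Choose one such term as the {\it base term}. In any other step choose the base term arbitrarily.

\item[(b)] If $i\to k\to j$ is covered, some term is the product of an $(i,k)$-minor and a $(k,j)$-minor. We call it a {\it term of this path}. Indeed, take the first $(i,j)$-minor in which $k$ is inner. The monomial $a_{ik}a_{kj}$ occurs on the left of its step, and cannot come from a single factor on the right.

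\item[(c)] For all $i<j\le n$, some term is the product of an $(i,j)$-minor and a $(j,i)$-minor. We call it a {\it closing term}. For this, take the first principal minor that contains $i$ and $j$, and the monomial $a_{ij}a_{ji}$.

\item[(d)] Every cycle has a path that is covered by a factor of a closing term. Take the first principal minor that contains its three indices. The divisor does not contain all three, so the monomial of the cycle occurs on the left. On the right it must split into one arc and one path.
\end{enumerate}

\begin{proof}[Proof of Theorem 1]
The number of additions is the number of terms other than base terms. By homogeneity, terms of a path $i\to k\to j$ occur only in steps for $(i,j)$-minors, and closing terms only in steps for principal minors. None of them is a base term.

{\it Reserve} one closing term for each of the $\binom n2$ pairs. For each of the $2\binom n3$ cycles, reserve one term of one of its paths. The outputs $\delta^n_{ij}$ cover all $n(n-1)(m-n)$ paths $i\to k\to j$ with $i,k\le n<j$, and we reserve one term for each of these too. This gives $A_{nm}$ different terms.
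\end{proof}

A term that is neither a base term nor reserved is {\it spare}. If the algorithm makes $A_{nm}+W$ additions, it has exactly $W$ spare terms. Call a cycle {\it double} if at least two of its paths are covered. By (b) there are at most $W$ double cycles. There are at most $\binom n2+W$ closing terms.

\subsection{Row steps and column steps}

Consider a step that computes an $(i,j)$-minor $\Delta$ of order $t$ with inner set $S$. Put $Q=(S\oplus[s])\setminus\{i,j\}$. For $q\in Q$, one of row $q$ and column $q$ lies in $X$ and the other in $Y$. Denote them by $x_q$ and $y_q$. The remaining element $x_i$ of $X$ is row $i$ if $i>s$, and column $i$ otherwise. The remaining element $y_j$ of $Y$ is column $j$ if $j>s$, and row $j$ otherwise. Thus $h=|Q|+1$.

We speak of a {\it column step} if $\{x_i,y_q\}$ is a term for every $q\in Q$, and of a {\it row step} if $\{x_q,y_j\}$ is a term for every $q\in Q$. These are terms of the paths $i\to q\to j$. The near factor is a $(q,j)$-minor in a column step and an $(i,q)$-minor in a row step. It has order at least $t-1$, and all elements of $S\setminus\{q\}$ are inner in it. The other factor has order at least $s-1$.

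\begin{lemma}\label{line}
If such a step has $w$ spare terms and $h\ge10(w+2)$, it is a row step or a column step.
\end{lemma}

\begin{proof}
A term of $i\to q\to j$ has degree one in row $q$ and in column $q$, which forces $q\in Q$. So at most $h-1$ terms are reserved, and $\lambda\le h+w$. Suppose that the step is of neither kind.

Assume that at least $w+2$ terms of size one contain $x_i$. Choose $y\in Y$ such that $\{x_i,y\}$ is not a term, and take $\pi$ at random subject to $\pi(x_i)=y$. It fits none of those terms. There are at most $h-2$ others, and it fits each with probability at most $1/(h-1)$. This contradicts Lemma \ref{cover}. So at most $w+1$ terms of size one contain $x_i$, and the same holds for $y_j$.

A term of size one that contains neither $x_i$ nor $y_j$ is not a term of a path, so there are at most $w+1$ of these. A random bijection therefore fits some term with probability at most
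$$
\frac{3(w+1)}h+\frac{2(h+w)}{h(h-1)}<1,
$$
again contrary to Lemma \ref{cover}.
\end{proof}

\subsection{All minors are close to corner minors}

\begin{lemma}\label{near}
Fix $\gamma>0$. Let $n$ be large, let $m\le n+1$, and let the algorithm have at most $n^3$ terms in all. Then every minor of order $t$ with inner set $S$ satisfies $|S\oplus[t]|\le n^\gamma$.
\end{lemma}

\begin{proof}
Call a step {\it long} if $h\ge n^{\gamma/2}$. Fix an integer $r_0>6/\gamma$, and put $\beta=\gamma/(4r_0)$ and $f=\lceil n^\beta\rceil$.

We first find a sunflower, in the sense of Erd\H os and Rado \cite{er}, in each long step. A random bijection fits some term of size at least $r_0$ with probability at most $n^3/\binom h{r_0}=o(1)$. By Lemma \ref{cover}, for some $r<r_0$ there are at least $\binom hr/r_0$ terms of size $r$. We claim that $f$ of these terms $K$ contain a common set $J$, $|J|\le r$, such that the {\it petals} $K\setminus J$ are pairwise disjoint.

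Suppose not. For each $J$ with $|J|\le r$, the union of a maximal family of disjoint petals is a set $H(J)$ of at most $2rf$ elements that meets every petal of $J$. Each term of size $r$ then contains distinct elements
$$
z_1\in H(\emptyset),\quad z_2\in H(\{z_1\}),\quad\dots,\quad z_{r+1}\in H(\{z_1,\dots,z_r\}).
$$
So there are at most $(2rf)^{r+1}(2h)^{r-1}=o(h^r)$ such terms, a contradiction. Note that each petal has at least $|J|$ and at most $2r_0$ elements.

Now fix a minor $\Delta_0$, and put $U(\Delta)=Z(\Delta)\oplus Z(\Delta_0)$. Mark the rows and columns independently, each with probability $\theta=n^{-\beta/(4r_0)}$. Choose a constant $L$ such that $(2\sqrt\theta)^L\le n^{-4}$ for large $n$. A given set of at least $L$ elements is at least half marked with probability at most $n^{-4}$. A given petal is wholly marked with probability at least $n^{-\beta/2}$. There are $O(n^3)$ minors, so some marking has both of the following properties.
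\begin{enumerate}
\item[(i)] If $U(\Delta)$ is at least half marked, then $|U(\Delta)|<L$.
\item[(ii)] If $\Delta$ is computed by a long step and $|U(\Delta)|<L$, then one of the petals of this step is wholly marked and disjoint from $U(\Delta)$.
\end{enumerate}
For (ii) we used that at least $f-L$ petals avoid $U(\Delta)$, so that the probability of failure for one step is at most $\exp(-(f-L)n^{-\beta/2})$.

Let $\Delta$ be the earliest minor for which $U(\Delta)$ is at least half marked. It exists, since $U(\Delta_0)$ is empty. Suppose that its step is long, and take the term $K$ given by (ii). Then
$$
U(\Delta\oplus K)=(U(\Delta)\oplus J)\cup(K\setminus J).
$$
The set $J$ lowers the difference between the numbers of marked and unmarked elements by at most $|J|$, and the petal raises it by at least $|J|$. So the earlier minor $\Delta\oplus K$ also qualifies, which is impossible.

Hence $\Delta$ is an input or comes from a step that is not long. It follows that $|Z(\Delta_0)\oplus Z(\delta^s)|\le L+2n^{\gamma/2}$ for some $s$. This quantity bounds both $|S\oplus[s]|$ and $|t-s|$ for $\Delta_0$, and the lemma follows.
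\end{proof}

\section{Evaluation of the Number of Operations}

In this section $m=n$ or $m=n+1$, and $n$ is large.

\subsection{The upper bound in Theorem 2}

Put $b=\lfloor n^{1-\eta/2}\rfloor$. Split the rows into nearly equal halves for $\lceil\log(n/b)\rceil$ levels. Reduce the resulting blocks, which have at most $b$ rows, as in Section 2.2. By (\ref{rec}) and (\ref{leaf}) the number of additions is at most $A_{nm}+nb^2/3\le A_{nm}+n^{3-\eta}$.

The splits at depth $q$ take at most
$$
\sum_{(k,l]}(l-k)(m-k)\le\tfrac12n^2+O(2^{-q}n^2+n)
$$
steps, and all the blocks together take $O(n^2)$. So the number of steps, and hence of divisions, is at most $\frac\eta4n^2\log n+O(n^2)$.

\subsection{Preparations for the lower bound}

Take a minor algorithm with $W\le n^{3-\eta}$ spare terms. Fix $0<\varepsilon<\eta/8$ and put
$$
d=\lceil n^{1-\eta/2+\varepsilon}\rceil,\qquad e=n^{\varepsilon/2}.
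$$
Then $e=o(d)$, $d=o(n)$ and $We=o(nd^2)$. Constants may depend on $\varepsilon$ and $\eta$.

Every step has at least two terms, so there are at most $2(A_{nm}+W)\le n^3$ terms. By Lemma \ref{near}, every minor satisfies
\begin{equation}\label{close}
|S\oplus[t]|\le e .
\end{equation}

Call a minor {\it high} if its order is at least $\varepsilon n/2$, and let $N$ be the number of high minors. A step with $s=0$ has span equal to the order of its result. By Lemma \ref{cover}, at most $2n^2/\varepsilon$ high minors are computed without a division. It is therefore enough to bound $N$ from below, and we may assume that $N\le n^2\log n$.

Call an index $i$ {\it bad} if some $(i,j)$-minor is computed by a row step, or some $(j,i)$-minor by a column step, with $s<i$ and $t\ge i+d$.

\begin{lemma}\label{bad}
Fewer than $2\varepsilon n$ indices are bad.
\end{lemma}

\begin{proof}
By symmetry, suppose that at least $\varepsilon n$ indices are bad because of row steps. For each such $i$ let $S_i$ be the inner set of the corresponding minor. By (\ref{close}) it misses at most $e$ elements of $[i+d]$. For every $q\in S_i$ with $q>i$, the step uses an $(i,q)$-minor in which all of $S_i\setminus\{q\}$ is inner.

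Cut $[n]$ into segments of length $d$. By convexity there are $\Omega(nd^2)$ triples $i<i'<i''$ of these indices that lie within a segment. All but $O(ned)$ of them satisfy $i',i''\in S_i$ and $i,i''\in S_{i'}$. For such a triple the paths $i\to i''\to i'$ and $i'\to i\to i''$ are covered, and they belong to one cycle. This gives more than $W$ double cycles.
\end{proof}

Let $V$ be the set of indices in $[\varepsilon n,n]$ that are not bad, so that $|V|\ge(1-3\varepsilon)n$. A triple of elements of $V$ is {\it generic} if neither of its two cycles is double and every ordering $(i,k,j)$ of it satisfies the following conditions.
\begin{enumerate}
\item[(G1)] If an $(i,j)$-minor is high or is a factor of a closing term, then $k$ is inner in it exactly when its order is at least $k$.
\item[(G2)] No high $(i,j)$-minor has order within $2d$ of $k$.
\item[(G3)] Every step for an $(i,j)$-minor has fewer than $d/10$ spare terms.
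\item[(G4)] Fewer than $d/2$ double cycles pass through both $i$ and $j$.
\end{enumerate}
At most $W$ triples have a double cycle. The four conditions exclude at most $(N+n^2+2W)e$, $5dN$, $10nW/d$ and $6nW/d$ triples respectively. Hence
\begin{equation}\label{exc}
\hbox{only $O(n^2d\log n)$ triples in $V$ are not generic.}
\end{equation}

\subsection{Separation of a generic triple}

\begin{lemma}\label{sep}
Let $p<q<c$ be a generic triple. For some $\tau$ with $p<\tau<q-1$, the algorithm has either
\begin{itemize}
\item a $(p,c)$-minor of order $\tau$ and a $(q,c)$-minor of order $\tau+1$, or
\item a $(c,p)$-minor of order $\tau$ and a $(c,q)$-minor of order $\tau+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Say that a path $i\to k\to j$ on the triple is {\it reached} if some $(i,j)$-minor has order at least $k$. By (G1), a reached path is covered. By (d) and (G1), each of the two cycles has a reached path.

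\smallskip
{\it The crossing of a path.} For a reached path take the first $(i,j)$-minor $\Delta$ of order $t\ge k$, and let $S$ be its inner set. We call its step the {\it crossing} of the path. By (G2), $t>k+2d$.

The base term of this step contains an earlier $(i,j)$-minor. Its order is less than $k$. It is even less than $k-2d$, by (G2) if the minor is high and by $k\ge\varepsilon n$ if it is not. By homogeneity its inner set contains $S\cap[s]$, which has at least $\min(s,t)-e$ elements. Therefore $s<k-d$.

The span is at least $t-s-e\ge2d$. By (G3) and Lemma \ref{line}, the crossing is a row step or a column step. Moreover $k\in Q$, since $k>s$ and $k\in S$ by (G1). So the crossing uses an $(i,k)$-minor and a $(k,j)$-minor, both of order at least $s-1$.

\smallskip
{\it If $i<k$, then $s\ge i$ and $k\to i\to j$ is reached.} Suppose that $s<i$. A row step would make $i$ bad. In a column step, the near factor $\Delta\oplus\{x_i,y_k\}$ would be a $(k,j)$-minor of order $t-1\ge i$ without row $i$, contrary to (G1). So $s\ge i$. The $(k,j)$-minor used by the crossing then has order at least $i-1$, and by (G2) its order exceeds $i$. This proves the assertion. Symmetrically, if $j<k$, then $i\to j\to k$ is reached.

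\smallskip
In particular, no path with middle index $k=c$ is reached. Otherwise $k\to i\to j$ and $i\to j\to k$ would both be reached, and their cycle would be double. The cycle $p\to q\to c\to p$ therefore shows that
\begin{equation}\label{alt}
c\to p\to q\quad\hbox{or}\quad p\to q\to c\quad\hbox{is reached.}
\end{equation}
In the second case $q\to p\to c$ is reached as well. So one of $c\to p\to q$ and $q\to p\to c$ is reached. The argument is symmetric in rows and columns, and we may assume that $q\to p\to c$ is reached. Statement (\ref{alt}) and its mirror image both hold regardless of this choice.

\smallskip
{\it A column step gives the conclusion.} Suppose that the crossing of $q\to p\to c$ is a column step, with a result of order $t$. Since $s<p<q$, deleting row $q$ and column $p$ from the result gives a near factor. This is a $(p,c)$-minor of order $t-1>p$ in which $q$ is not inner. By (G1) and (G2), $t-1<q-2d$. So the first alternative of the lemma holds with $\tau=t-1$. In the same way, the second alternative holds if $c\to p\to q$ is reached and its crossing is a row step.

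\smallskip
{\it The remaining case is impossible.} Here the crossing of $q\to p\to c$ is a row step. For every inner index $g$ of its result with $p-d\le g<p$, it uses a $(q,g)$-minor in which $p$ is inner. By (\ref{close}), the path $q\to p\to g$ is covered for at least $d-e$ indices $g<p$.

There is also a $(p,q)$-minor of order at least $p-1$. To see this, use (\ref{alt}). If $c\to p\to q$ is reached, its crossing is now a column step, and the required minor is a near factor. If $p\to q\to c$ is reached, its crossing has $s\ge p$ and uses such a minor.

By (\ref{close}), this minor covers $p\to g\to q$ for all but $e$ of the indices $g<p$. Thus the cycle $q\to p\to g\to q$ is double for at least $d-2e\ge d/2$ indices $g$, contrary to (G4).
\end{proof}

\subsection{The lower bound in Theorem 2}

Fix $c\in V$ and put $V_c=\{p\in V:p<c\}$. For each $\tau$, form a complete bipartite graph with the two sides
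\begin{gather*}
\{p\in V_c:\ p<\tau,\ \hbox{there is a $(p,c)$-minor of order $\tau$}\},\\
\{q\in V_c:\ q>\tau+1,\ \hbox{there is a $(q,c)$-minor of order $\tau+1$}\}.
\end{gather*}
Form a second graph in the same way from the $(c,p)$-minors and $(c,q)$-minors. Discard the graphs with an empty side. All minors that define the remaining graphs are high.

Let $\mu_{pc}$ be the number of these graphs that contain $p$. A $(p,c)$-minor or $(c,p)$-minor can put $p$ on a first side only if its order exceeds $p$, and on a second side only if its order is less than $p$. Its order then determines the graph. So each minor is counted at most once, and
$$
\sum_{c\in V}\sum_{p\in V_c}\mu_{pc}\le N .
$$
Let $\nu_{pc}$ be the number of $q\in V_c\setminus\{p\}$ for which $\{p,q,c\}$ is not generic.

In each graph, independently, choose one side at random and delete its vertices from $V_c$. Let $I$ be the set that survives. An index $p$ survives with probability $2^{-\mu_{pc}}$. By Lemma \ref{sep}, no two elements of $I$ form a generic triple with $c$. So $1+\nu_{pc}\ge|I|$ for all $p\in I$, and $\sum_{p\in I}(1+\nu_{pc})^{-1}\le1$. Taking expectations and summing over $c$, we get
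$$
\sum_{c\in V}\sum_{p\in V_c}\frac{2^{-\mu_{pc}}}{1+\nu_{pc}}\le n .
$$
This sum has $P=\binom{|V|}2$ summands. Let $\bar\mu$ and $\bar\nu$ be the mean values of $\mu_{pc}$ and $\nu_{pc}$. Two applications of the inequality of the means give $2^{-\bar\mu}/(1+\bar\nu)\le n/P$. By (\ref{exc}), $\bar\nu=O(d\log n)$. Hence $\bar\mu\ge\log(n/d)-O(\log\log n)$, and
$$
N\ge P\bar\mu\ge\Bigl(\frac{(1-3\varepsilon)^2}2\Bigl(\frac\eta2-\varepsilon\Bigr)-o(1)\Bigr)n^2\log n .
$$
Since $\varepsilon$ is arbitrarily small, Theorem 2 is proved.

\subsection{Multiplications and the total}

An algorithm with $W$ spare terms, $T$ steps and $D\le T$ divisions makes $A_{nm}+W+T$ multiplications and $2A_{nm}+2W+T+D$ operations in all. If $W\ge n^2\log n$, both lower bounds of the Corollary are immediate. Otherwise Theorem 2 applies with every fixed $\eta<1$, and gives $T\ge D\ge(\frac14-o(1))n^2\log n$. The algorithm of Section 4.1 with $\eta=1$ has $W=O(n^2)$ and $T\le\frac14n^2\log n+O(n^2)$, so it attains both bounds.

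\section{Examples}

\subsection{A system of order 1024}

For $n=1024$ and $m=1025$ we have $A_{nm}=358\,437\,376$. The table compares the dichotomous method of \cite{mal97} with the algorithm of Section 4.1 for $b=32$.

\begin{center}
\begin{tabular}{l|ccc}
&additions&multiplications&divisions\\ \hline
method of \cite{mal97}&$A_{nm}$&$A_{nm}+4\,729\,344$&$4\,030\,294$\\
blocks of 32 rows&$A_{nm}+317\,440$&$A_{nm}+3\,482\,656$&$2\,465\,856$
\end{tabular}
\end{center}

\subsection{An algorithm that stores other values}

We prove Theorem 3. The idea is to solve each block through residuals, as is done over a field by the implicit LU methods of \cite{abs}. Put $\kappa=\lceil\sqrt{\log n}\,\rceil$ and $B=2^\kappa$. Apply $\kappa$ levels of the dichotomous recursion. They take $O(\kappa n^2)$ steps and leave at most $B$ blocks, each of at most $\lceil n/B\rceil$ rows.

Let $(k_0,l_0]$ be a block of $r$ rows. Arrange it as a tree, by dividing each interval of length $u>1$ into $\min(B,u)$ nearly equal children. The depth is at most $\kappa$.

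\subsubsection{Preparation}

Apply the recursive method to the transpose of the square part of the block. Choose the splits according to the tree, always separating the last remaining child of a node from the earlier ones. This takes $A_{rr}$ additions and at most $\kappa Br^2$ steps, which is $O(\kappa n^2)$ steps over all the blocks. It produces the corner minors of the block. For every node $(k,l]$ it also produces the minors $a^{k+1}_{pq}$, $k<p,q\le l$, and for every child $(s,s']$ of this node the minors $\sigma^s_{pi}$, $k<p\le s<i\le s'$.

\subsubsection{Solution for one column}

Let $j>l_0$. We must find $\xi_q=\delta^{l_0}_{qj}$ for $k_0<q\le l_0$. Define the residuals
$$
\rho_i(k,l)=\delta^{l_0}a^{k+1}_{ij}-\sum_{q=l+1}^{l_0}a^{k+1}_{iq}\xi_q,\qquad k<i\le l .
$$
At the root they are obtained by $r$ multiplications. At a leaf, (\ref{B}) gives $\rho_i(i-1,i)=\delta^i\xi_i$, so one division yields $\xi_i$.

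At any other node $(k,l]$ we treat the children $(s,s']$ from last to first. When we come to $(s,s']$, the residuals $\rho_p(k,s')$ are known. If $s=k$, they are the input for this child. If $s>k$, the transpose of (\ref{I}), applied to column $j$ and to the columns $q>s'$, gives
$$
\delta^k\rho_i(s,s')=\delta^s\rho_i(k,s')-\sum_{p=k+1}^s\sigma^s_{pi}\,\rho_p(k,s'),\qquad s<i\le s'.
$$
The recursive call for the child returns $\xi_{s+1},\dots,\xi_{s'}$. We then compute
$$
\rho_p(k,s)=\rho_p(k,s')-\sum_{q=s+1}^{s'}a^{k+1}_{pq}\xi_q,\qquad k<p\le s .
$$

\subsubsection{The count}

Each pair of indices in the block accounts for two additions and two multiplications, at the node that separates it. There are at most $(\kappa+1)r$ other multiplications and at most $(\kappa+1)r$ divisions for each column. So the block takes $A_{rr}+r(r-1)(m-l_0)=A_{r,m-k_0}$ additions, and (\ref{rec}) gives $A_{nm}$ in all. The divisions and the other multiplications total $O(\kappa n^2)$. The residuals have degree at most $2n$, and all products have degree at most $3n$. Theorem 3 is proved.

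\section{Conclusion}

Among minor algorithms, the recursive method has the least number of additions. For that number of additions, it also has asymptotically the least number of divisions. Ending its recursion at blocks of $n^{1-\eta/2}$ rows gives the best exchange of additions for divisions, to leading order, for every fixed $0<\eta\le2$. Blocks of $\sqrt n$ rows minimize the total number of operations up to $o(n^2\log n)$.

The lower bounds use both restrictions of the model. They do not apply to Dodgson's condensation, which divides by interior minors. Nor do they apply to algorithms that store other polynomials, such as those based on fast multiplication or the one in Section 5.2. We have not determined the order of the number of divisions when $n^{3-o(1)}$ extra additions are allowed, or whether the factor $\sqrt{\log n}$ in Theorem 3 can be removed by a method of the same kind.

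\end{document}
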